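# The Welfare Cost of Nonnegative Shapley Rebates in Matchmaking of Private Transactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain matchmaker auctions private transactions to searchers and returns the revenue to the transaction creators. Rasheed, Desai, Chaurasia and Gujar proposed dividing this revenue by the Shapley value of a cooperative game, the RST-Game. We observe that this rule can assign a creator a negative rebate. We ask how much welfare a truthful auction must give up so that this never happens, whichever subset of the $n$ transactions is on sale.

For general monotone valuations, every deterministic auction loses a factor of at least $n/(64\ln n)$, even with unlimited computation. Selling everything as one lot loses a factor of $n$, so it is nearly optimal. For randomized auctions, with truthfulness, revenue and welfare taken in expectation, the optimal factor is $\Theta(\log n/\log\log n)$. For single-minded searchers, we give a randomized polynomial-time auction with nonnegative rebates and ratio $O(\sqrt n)$, the same order as the greedy auction of the original proposal.

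## 1 Introduction

*Maximal Extractable Value* (MEV) is the profit available from choosing and ordering the transactions of a block. *Searchers* collect it by assembling transactions into bundles, and they pay for exclusive access to private transactions. A *matchmaker* sells this access in an order flow auction and passes the proceeds to the *transaction creators*.

Since transactions can complement or replace one another, it is unclear how the proceeds should be divided. Rasheed et al. [1] define the RST-Game, in which the worth of a set of transactions is the revenue that the auction would raise from that set alone. Each creator is paid its Shapley value. They use second-price auctions for additive searchers and the greedy auction ICA-SM [2] for single-minded searchers, and they study the cost of computing the rebates.

One of the desirable properties listed in [1] is that no creator's reward is negative. A matchmaker can hardly operate otherwise, since creators can send their transactions elsewhere. However, the Shapley rule combined with ICA-SM violates this property (Section 4.1). The game depends on the auction, and the matchmaker chooses the auction. We therefore ask:

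> *How efficient can a truthful auction be if its Shapley rebates are never negative?*

We call such auctions *creator-rational*. It suffices that revenue never falls when a transaction is added. Creator rationality asks for less, since it only constrains averages of marginal contributions.

The table shows the best welfare ratio of a creator-rational auction. The guarantees are required on every subset of the $n$ transactions, and in expectation for randomized auctions. The auction may depend on $n$, and the lower bounds use at most $n$ searchers.

| Valuations | Deterministic | Randomized |
|---|---|---|
| Additive [1] | $1$ | $1$ |
| Single-minded | between $\Omega(\log n)$ and $n$ | $O(\log n/\log\log n)$ |
| General monotone | between $n/(64\ln n)$ and $n$ | $\Theta(\log n/\log\log n)$ |

**Contributions.** (i) For general valuations, we prove that deterministic creator-rational auctions beat a single lot by at most a logarithmic factor (Theorem 1). If revenue must be monotone, the ratio is at least $n-1$ (Corollary 1). (ii) For general valuations, we determine the randomized ratio up to a constant factor (Theorems 2 and 3). The optimal auction is not claimed to run in polynomial time. (iii) For single-minded searchers, we give a randomized polynomial-time auction with ratio $O(\sqrt n)$ (Theorem 4) and a deterministic lower bound of $\Omega(\log n)$ (Theorem 5).

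## 2 Related Work

**MEV redistribution.** The model is that of [1]. Mazorra and Della Penna [3] study Sybil attacks on Shapley rebates. Their games are monotone by assumption, so negative Shapley values do not arise.

**Revenue monotonicity.** VCG revenue can fall when bids rise [4], even in matching markets [5]. Rastegari et al. [6] show that deterministic truthful auctions with weakly maximal allocations are not revenue monotone. They also give monotone randomized auctions for known single-minded bidders, without a welfare guarantee [7]. Muto and Shirata [8] show that strategy-proofness, participation and exact efficiency rule out monotonicity in the set of goods.

The closest quantitative results concern identical items and known demands. For $k$ items, Goel and Khani [9] give a deterministic revenue-monotone auction with ratio $O(\log^2k)$. They prove a lower bound of $\ln k$ under anonymity and independence of irrelevant alternatives. With randomization, Goel et al. [10] obtain ratio $3$, and $O(\log k)$ in a multi-group variant. Our randomized auction is revenue monotone for arbitrary monotone valuations. Our lower bound theorems assume neither revenue monotonicity nor any symmetry.

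**Techniques.** We use the potential of Hart and Mas-Colell [11] and Myerson's payment identity [12]. Proving lower bounds through a bidder's price menu follows Dobzinski [13], and the use of equal-revenue distributions follows [14, 15]. Our auction borrows random sampling from [14], random charges on a logarithmic scale on top of VCG from [16], and optimization over a scaled linear program from [17].

## 3 Preliminaries

### 3.1 Matchmaking

There is a set $\mathcal T$ of $n\ge3$ transactions, and there are $m\ge n$ searchers. Searcher $i$ has a monotone valuation $v_i:2^{\mathcal T}\to\mathbb R_+$ with $v_i(\emptyset)=0$. *General valuations* means that every such function is allowed. A searcher is *single-minded* if it has one value for all supersets of some bundle and value zero for all other bundles.

A *market* is a set $T\subseteq\mathcal T$. An *auction* maps each market, together with the reported valuations restricted to it, to an allocation and nonnegative payments. **All auctions in this paper are truthful and individually rational for searchers.** For randomized auctions, both properties are meant in expectation.

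Let $\mathrm{OPT}(T)$ be the optimal welfare in $T$, and let $\mathrm{OPT}_{-a}(T)$ be the optimum without searcher $a$. An auction has *ratio* $\alpha$ if its expected welfare is at least $\mathrm{OPT}(T)/\alpha$ for every market and every profile.

### 3.2 Searcher-Matchmaker Auctions

**Menus.** Fix a deterministic auction with finite ratio $\alpha$, a nonempty market $T$, a searcher $a$, and the other reports. Let $\pi_T(S)$ be the least payment with which $a$ can obtain a superset of $S$. Then $\pi_T$ is monotone and $\pi_T(\emptyset)=0$. By truthfulness, $a$ receives a bundle $S$ maximizing $v_a(S)-\pi_T(S)$ and pays $\pi_T(S)$. Moreover,

$$\mathrm{OPT}_{-a}(T)/\alpha\ \le\ \pi_T(T)\ \le\ \alpha\,\mathrm{OPT}_{-a}(T).\tag{1}$$

To see this, let $a$ be single-minded on $T$ with value $y$. If $y>\pi_T(T)$, it takes everything and the welfare is $y$, which gives the left inequality. If $y>\alpha\,\mathrm{OPT}_{-a}(T)$, it must receive $T$ and pay at most $y$, which gives the right one.

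**One-parameter valuations.** Suppose that a searcher has value $z$ for each bundle in a fixed upward-closed family, and zero otherwise. Fix the other reports. Let $x(z)$ be its probability of receiving such a bundle, and let $u(z)$ be its expected utility. By [12], $x$ is nondecreasing and

$$u(z)=u(z_0)+\int_{z_0}^z x(y)\,dy,\qquad u(0)=0.\tag{2}$$

In particular, if $z$ is random and independent of the other reports, the expected payment is at most $\sup_r r\Pr[z\ge r]$.

### 3.3 Shapley Value and Potential

Let $\nu$ be a game on $\mathcal T$ with $\nu(\emptyset)=0$. Write $\varphi_j(\nu;T)$ for the Shapley value of $j$ in the subgame on $T$. Let $T[p]$ keep each element of $T$ independently with probability $p$. The *potential* of $\nu$ is

$$P_\nu(T)=\sum_{\emptyset\ne S\subseteq T}\frac{(|S|-1)!\,(|T|-|S|)!}{|T|!}\,\nu(S)=\int_0^1\mathbb E\,\nu(T[p])\,\frac{dp}{p}.\tag{3}$$

The coefficients in (3) sum to $1+\frac12+\dots+\frac1{|T|}$. Hart and Mas-Colell [11] proved that

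$$\varphi_j(\nu;T)=P_\nu(T)-P_\nu(T\setminus j).\tag{4}$$

Since the Shapley values sum to $\nu(T)$,

$$P_\nu(T)=\frac{\nu(T)}{|T|}+\frac1{|T|}\sum_{j\in T}P_\nu(T\setminus j).\tag{5}$$

## 4 Our Approach

### 4.1 Creator Rationality in the RST-Game

Given an auction and a profile, the RST-Game assigns to each market $T$ its expected revenue $\nu(T)$. When $\nu(T)>0$, creator $j$ receives the fraction $\Gamma_j=\varphi_j(\nu;T)/\nu(T)$ of the realized revenue.

**Definition 1 (Creator rationality).** An auction is *creator-rational* if $\varphi_j(\nu;T)\ge0$ for every profile, every market $T$ and every $j\in T$.

By (4), this says exactly that $P_\nu$ is monotone. It also implies that $\nu(T)\ge\varphi_j(\nu;T)$.

For example, run ICA-SM, which accepts bids greedily in order of value divided by the square root of bundle size, on the bids

$$(\{1\},5),\quad(\{2,3\},4\sqrt2),\quad(\{1,2\},3\sqrt2),\quad(\{4\},2),\quad(\{4\},\delta),$$

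where $0<\delta<2$. Transaction 4 always raises $\delta$. In the market $\{1,2\}$, the first searcher wins and pays $3$. In $\{1,2,3\}$, each of the first two searchers blocks the third, so neither pays anything. The other subsets of $\{1,2,3\}$ have no competition. The Shapley values are therefore $(\frac12,\frac12,-1,\delta)$. Transaction 3 is sold and increases welfare, yet $\Gamma_3=-1/\delta$ is arbitrarily negative.

A simple remedy is to sell $T$ as one lot by a second-price auction. The revenue is the second-highest $v_i(T)$, which is monotone in $T$. This auction is creator-rational and has ratio $n$.

### 4.2 Deterministic Auctions with General Valuations

**Theorem 1.** *Every deterministic creator-rational auction for general valuations has ratio at least $n/(64\ln n)$.*

Fix such an auction with finite ratio $\alpha$. We first show that a searcher with a very large value is the only one who pays. Its menu then determines the whole game, so creator rationality becomes a restriction on that menu.

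For a searcher $a$, a transaction $l$ and $X\ge v_a(\mathcal T)$, define

$$v_a^{l,X}(S)=\begin{cases}X&l\in S,\\ v_a(S)&l\notin S.\end{cases}$$

**Lemma 1.** *Fix a profile $v$, a searcher $a$, a market $T$ and $l\in T$. For all sufficiently large $X$, the revenue in $T$ under $(v_a^{l,X},v_{-a})$ equals the price $\pi_T(\{l\})$ in the menu of $a$.*

*Proof.* For large $X$, searcher $a$ buys a cheapest bundle containing $l$ and pays $\pi_T(\{l\})$. Fix $i\ne a$. We show that $i$ pays nothing.

Let $Q=\sum_hv_h(\mathcal T)$ and $K=(\alpha+1)Qn$. Replace $v_i$ by the valuation that equals $Y$ on every nonempty bundle. For $X,Y>Q$, let $\nu$ be the resulting game and let $r(X,Y)=\nu(T)$.

In the market $\{l\}$ the transaction must be sold, and by (1) its buyer pays at least $\min(X,Y)/\alpha$. In a market without $l$, searcher $i$ pays at most $\alpha Q$ by (1), and the others pay at most $Q$ in total. Hence $P_\nu(T\setminus l)\le K$, and creator rationality gives

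$$r(X,Y)\ \ge\ P_\nu(T)-P_\nu(T\setminus l)\ \ge\ P_\nu(\{l\})-K\ \ge\ \frac{\min(X,Y)}{\alpha}-K.\tag{6}$$

In the market $T$, let $f(X)$ be the least price of a nonempty bundle for $i$, and let $g(Y)$ be the price of $\{l\}$ for $a$. We note the following:

- Searcher $i$ either pays $0$, or pays $f(X)$ and has $f(X)\le Y$.
- If $a$ does not receive $l$, the searchers other than $i$ pay at most $Q$ in total.
- If $a$ receives $l$, then $g(Y)\le X$, and they pay at most $g(Y)+Q$.

Suppose that $f(X_0)\le Q$ for some $X_0>\alpha(K+2Q)$. For every $Y\ge X_0$, inequality (6) gives $r(X_0,Y)>2Q$. So $a$ receives $l$, and $g(Y)\le X_0$. Since $g$ does not depend on $X$, the searchers other than $i$ pay at most $X_0+Q$ whenever $Y\ge X_0$, whatever $X$ is.

Put $Y_0=\alpha(X_0+Q+K+1)$. For every $X\ge Y_0$, inequality (6) gives $r(X,Y_0)>X_0+Q$. So $i$ pays something, and $f(X)\le Y_0$. Therefore $r(X,Y)\le X_0+Q+Y_0$ for all $X,Y\ge Y_0$. This contradicts (6).

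Thus $f(X)>Q$ for all large $X$. With its original valuation, $i$ faces the same menu and can afford no nonempty bundle. ∎

Lemma 1 already settles the stronger requirement of monotone revenue, up to an additive $1$.

**Corollary 1.** *If the revenue of a deterministic auction for general valuations is monotone in the market, its ratio is at least $n-1$.*

*Proof.* Such an auction is creator-rational. Let $n$ searchers each want a different single transaction, at value $1$. In the market $\mathcal T$, some searcher $a$ receives its transaction $l$, so $\pi_{\mathcal T}(\{l\})\le1$. Now give $a$ the valuation $v_a^{l,X}$, where $v_a(S)=C|S|$, $C$ is large, and $X$ is large given $C$. The revenue in $\mathcal T$ is at most $1$ by Lemma 1. In $\mathcal T\setminus l$, searcher $a$ buys everything and pays at least $(n-1)/\alpha$ by (1). ∎

Creator rationality does not compare the revenues of two markets in this way. It does limit the total discount that a searcher is offered across all submarkets. Fix $a$ and $v_{-a}$, and define the games

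$$G(T)=\pi_T(T),\qquad d(T)=\sum_{l\in T}\big(G(T)-\pi_T(\{l\})\big),$$

with $G(\emptyset)=0$. Every summand of $d$ is nonnegative.

**Lemma 2.** *$P_d(T)\le G(T)$ for every market $T$.*

*Proof.* Let $v_a(S)=C|S|$ with $C>\max_TG(T)$. Then $a$ buys everything in every market, so the RST-Game is $G$.

Fix $l$ and replace $v_a$ by $v_a^{l,X}$. Take $X$ large enough that Lemma 1 applies in every market containing $l$. The other markets are unaffected. The RST-Game becomes $G-d_l$, where

$$d_l(S)=\begin{cases}G(S)-\pi_S(\{l\})&l\in S,\\0&l\notin S.\end{cases}$$

For $l\in T$, equation (4) gives $\varphi_l(d_l;T)=P_{d_l}(T)$. Creator rationality of the new game therefore yields $P_{d_l}(T)\le\varphi_l(G;T)$. Summing over $l\in T$ proves the lemma. ∎

*Proof of Theorem 1.* We may assume that $\alpha\le n/24$. Call $l\in T$ a *bargain* for $a$ in $T$ if $\pi_T(\{l\})\le1$ and $G(T)\ge2$. Let $\kappa_a(T)$ be the fraction of the transactions of $T$ that are bargains for $a$.

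*Bargains are rare.* Let $Z=2+P_d\ge2$. When $G(T)\ge2$, Lemma 2 gives $G(T)-1\ge(G(T)+2)/4\ge Z(T)/4$. Hence $d(T)/|T|\ge\kappa_a(T)Z(T)/4$ for every nonempty $T$. By (5),

$$\Big(1-\frac{\kappa_a(T)}4\Big)Z(T)\ \ge\ \frac1{|T|}\sum_{j\in T}Z(T\setminus j).$$

Taking logarithms and using concavity,

$$\ln Z(T)-\frac1{|T|}\sum_{j\in T}\ln Z(T\setminus j)\ \ge\ \frac{\kappa_a(T)}4.$$

Let $T_s$ be a uniformly random market of size $s$. Average over $T_s$ and sum over $s$. The left side telescopes, and Lemma 2 gives

$$\sum_{s=1}^n\mathbb E\,\kappa_a(T_s)\ \le\ 4\ln\frac{Z(\mathcal T)}2\ \le\ 4\ln\Big(1+\frac{G(\mathcal T)}2\Big).\tag{7}$$

*Welfare requires bargains.* Let each of $n$ searchers want one independent, uniformly random transaction of $\mathcal T$, at value $1$. Any other searchers have zero valuations. By (1), $G(\mathcal T)\le\alpha n$, so the right side of (7) is at most $8\ln n$.

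Fix a market $T$ of size $s\ge n/2$. Then $\mathbb E\,\mathrm{OPT}(T)=s\big(1-(1-1/n)^n\big)\ge s/2$. Since $3\alpha\le s/4$,

$$\mathbb E\big[\mathrm{OPT}(T)\,\mathbf 1\{\mathrm{OPT}(T)\ge3\alpha\}\big]\ge s/4.$$

On the indicated event, at least $\mathrm{OPT}(T)/\alpha$ searchers receive their desired transaction. Each pays at most $1$, and each has $G(T)\ge(3\alpha-1)/\alpha\ge2$ by (1). So each of them wants a bargain.

The menu of $a$ is independent of the transaction that $a$ wants. Thus $a$ wants a bargain with probability $\frac sn\mathbb E\,\kappa_a(T)$, and

$$\frac1n\sum_{a=1}^n\mathbb E\,\kappa_a(T)\ \ge\ \frac1{4\alpha}.$$

There are at least $n/2$ sizes $s\ge n/2$. Comparing with (7), averaged over $a$ and the profile, gives $n/(8\alpha)\le8\ln n$. ∎

### 4.3 Randomized Auctions with General Valuations

**Theorem 2.** *Let $J=\lfloor\log_{16}n\rfloor\ge8$. Every creator-rational auction for general valuations, randomized or not, has ratio at least $J/(72\ln J)=\Omega(\log n/\log\log n)$.*

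We build a market in which the scale of each searcher's value is hidden, so that little revenue can be raised. In one of its submarkets, searchers of equal scale compete, so that good welfare forces high revenue.

*Proof.* Put $\beta=1/\ln J<1/2$, $N=2^J-1$, $m'=JN$ and $D=m'+N$. We use $m'$ searchers and a market $T^+$ with three kinds of transactions:

- *Goods.* For $h=1,\dots,J$, there are $2^{J-h}$ goods $g$ of scale $\sigma_g=2^h$. These are $N$ goods, of total scale $\Lambda=J2^J$.
- *Passes.* There is one pass $(i,g)$ for each searcher $i$ and good $g$.
- *Private sets.* Each searcher $i$ has its own set $Z_i$ of $D$ transactions.

Then $|T^+|\le4m'^2\le16^J\le n$.

Searcher $i$ has value $z_i$ for every bundle that contains $Z_i\cup\{g,(i,g)\}$ for some $g$, and zero otherwise. Independently for each $i$, draw a uniform good $g_i$ and an independent $Y_i\ge1$ with $\Pr[Y_i\ge y]=y^{-1-\beta}$. Set $z_i=\sigma_{g_i}Y_i$. Obtain $T^-$ from $T^+$ by deleting every pass except the passes $(i,g_i)$.

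*The large market.* For every $r>0$,

$$r\Pr[z_i\ge r]=\frac{2^J}N\sum_{h=1}^J\min\Big\{\frac r{2^h},\Big(\frac{2^h}r\Big)^\beta\Big\}\le\frac{2^J}N\Big(2+\frac1{1-2^{-\beta}}\Big)\le\frac{2^J}N\cdot3\ln J.$$

This bounds the expected payment of $i$ in every fixed market. In $T^+[p]$, searcher $i$ pays nothing unless $Z_i$ survives, which has probability $p^D$. By (3),

$$\mathbb E\,P_\nu(T^+)\le\frac{3\Lambda\ln J}D.\tag{8}$$

*The small market.* Condition on $(g_i)$ and fix a submarket of $T^-$. The values are still independent, and $z_i$ has inverse hazard rate $z/(1+\beta)$. Let $x_i$ be the probability that $i$ receives a bundle it values. At the lowest value $\sigma_{g_i}$, its expected utility is at most $\sigma_{g_i}\mathbb E[x_i]$. Integrating (2) shows that its expected payment is at least

$$\eta\,\mathbb E[z_ix_i]-\sigma_{g_i}\mathbb E[x_i],\qquad\text{where }\eta=\frac\beta{1+\beta}.$$

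Each good serves at most one searcher. So the expected revenue is at least $\eta\,\mathbb E[\mathrm{OPT}]/\alpha-\Lambda$.

Now consider $T^-[p]$ with $(g_i)$ random, and put $q=p^D$. With probability $q$, all $D$ goods and passes of $T^-$ survive. Condition on this event. Then $\mathrm{OPT}=\sum_g\sigma_gY^{(g)}$, where $Y^{(g)}$ is the largest $Y_i$ such that $g_i=g$ and $Z_i$ survives, or $0$ if there is no such $i$. For $y\ge J$,

$$\Pr[Y^{(g)}\ge y]\ \ge\ 1-\exp(-Jqy^{-1-\beta})\ \ge\ \tfrac12Jqy^{-1-\beta}.$$

Integrating over $y\ge J$ and using $J^{-\beta}=1/e$, we get $\eta\,\mathbb E\,Y^{(g)}\ge\frac{Jq}{2e(1+\beta)}\ge\frac{Jq}9$. Revenue is nonnegative outside the event, and $q\,dp/p=dq/D$. So (3) gives

$$\mathbb E\,P_\nu(T^-)\ \ge\ \frac\Lambda D\int_0^1\Big(\frac{Jq}{9\alpha}-1\Big)dq=\frac\Lambda D\Big(\frac J{18\alpha}-1\Big).\tag{9}$$

Creator rationality gives $P_\nu(T^-)\le P_\nu(T^+)$ for every draw. By (8) and (9), $J/(18\alpha)\le3\ln J+1\le4\ln J$. ∎

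### 4.4 An Optimal Randomized Auction

**Theorem 3.** *For every $n$, there is a randomized auction for general valuations with ratio $O(\log n/\log\log n)$ whose expected revenue never falls when a transaction is added or a valuation increases pointwise. In particular, it is creator-rational.*

We describe the auction on $\mathcal T$. On a market $T$, it uses the valuations $S\mapsto v_i(S\cap T)$ and hands over only transactions in $T$. Monotonicity in the valuations then implies monotonicity in the market.

For use in Section 4.5, we work with a general *range* $\mathcal X$. This is a nonempty compact set of vectors $x=(x_{i,S})_{S\ne\emptyset}$, independent of the reports, with three properties:

- For each $x\in\mathcal X$, some lottery over allocations gives $S$ to $i$ with probability $x_{i,S}$, for all $i$ and $S$.
- $\mathcal X$ is closed under setting the coordinates of one searcher to zero.
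- $|x|:=\sum_{i,S}x_{i,S}\le k$ on $\mathcal X$, for a fixed $k\ge3$.

Write $v_i(x_i)=\sum_Sx_{i,S}v_i(S)$ and $b_i=v_i(\mathcal T)$. Let $\mathrm{OPT}_{\mathcal X}$ be the optimal welfare over $\mathcal X$, and put

$$L=\ln k,\qquad\varepsilon=\frac1{L+1},\qquad\lambda=\frac{\ln(L+2)}{2(L+1)}\le\frac12.$$

#### 4.4.1 Bounded Values

Suppose first that all $b_i\le H$, for a given $H>0$. For weights $w\ge0$, let

$$W(w)=\max_{x\in\mathcal X}\Big(\sum_iw_iv_i(x_i)-\frac Hk|x|\Big),\qquad\Delta_i(w_i)=W(w_i,w_{-i})-W(0,w_{-i}).$$

The auction $\mathrm{VCG}(w)$ implements a maximizer $x$. Searchers of weight zero receive and pay nothing. The others pay

$$p_i=v_i(x_i)-\Delta_i(w_i)/w_i.$$

This is a weighted VCG auction, so it is truthful and individually rational. The function $\Delta_i$ is convex and nonnegative, vanishes at $0$, and has $v_i(x_i)$ as a subgradient at $w_i$. Hence $0\le p_i\le H$, and $v_i(x_i)=\Delta_i'(w_i)$ for almost every $w_i$. Also $\Delta_i(w_i)=0$ for $w_i\le1/k$, because then $w_iv_i(S)\le H/k$ for every $S$.

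We randomize the weights so that the expected revenue is a multiple of an expected value of $W$.

> **Algorithm 1: Bounded Weighted Auction, BWA$(H)$**
>
> 1. Independently for each $i$, set $\xi_i=1$ with probability $1/2$. Otherwise draw $\xi_i$ with density $1/(L\xi)$ on $[1/k,1)$.
> 2. Run one of two phases, chosen by a fair coin.
>    - *Phase I.* Draw $s$ uniformly from $[0,1]$ and run $\mathrm{VCG}(s\xi)$. For each $i$ with $\xi_i=1$, cancel its allocation and payment with probability $1-\varepsilon$.
>    - *Phase II.* Draw $s$ uniformly from $[0,L+1]$. Independently for each $i$, set $w_i=\xi_i+s$ with probability $\xi_i/(\xi_i+s)$, and $w_i=0$ otherwise. Run $\mathrm{VCG}(w)$.

The coins do not depend on the reports, so BWA is truthful and individually rational. Let $\zeta$ denote the Phase II weights at $s=L+1$. Their distribution depends on neither $H$ nor the valuations.

**Lemma 3.** *If all $b_i\le H$, then BWA$(H)$ has expected revenue $R_H(v)=\frac\varepsilon2\mathbb E\,W(\zeta)$ and expected welfare at least $\lambda(\mathrm{OPT}_{\mathcal X}/2-H)$.*

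*Proof.* *Phase I.* Fix $i$, $s>0$ and $\xi_{-i}$. Let $y$ be the value of $v_i(x_i)$ when $\xi_i=1$, before any cancellation. For almost every weight $t$ of searcher $i$, we have $p_i/t=(\Delta_i(t)/t)'$. Since $\Delta_i(s/k)=0$, the expected payment of $i$ is

$$\frac\varepsilon2\Big(y-\frac{\Delta_i(s)}s\Big)+\frac{\Delta_i(s)}{2Ls}=\varepsilon\Big(\frac y2+\frac{\Delta_i(s)}{2Ls}\Big)=\varepsilon\,\mathbb E_{\xi_i}\big[\xi_iv_i(x_i)\big].$$

The first equality uses $1/L-\varepsilon=\varepsilon/L$. The second uses $\int_{1/k}^1\Delta_i'(s\xi)\,d\xi=\Delta_i(s)/s$.

For almost every $s$, we have $\sum_i\xi_iv_i(x_i)=\frac d{ds}W(s\xi)$. Since $W(0)=0$, the expected revenue of Phase I is $\varepsilon\,\mathbb E\,W(\xi)$.

*Phase II.* Fix $\xi$, and let $F(s)$ be the expectation of $W(w)$ at parameter $s$. This is a Lipschitz function. Each positive weight grows at unit speed, and $q_i=\xi_i/(\xi_i+s)$ satisfies $q_i'=-q_i/(\xi_i+s)$. So for almost every $s$,

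$$F'(s)=\mathbb E\sum_{i:\,w_i>0}\Big(v_i(x_i)-\frac{\Delta_i(w_i)}{w_i}\Big).$$

The right side is the expected revenue at $s$. The expected revenue of Phase II is therefore $\varepsilon\big(\mathbb E\,W(\zeta)-\mathbb E\,W(\xi)\big)$. Averaging the two phases gives $R_H(v)$.

*Welfare.* In Phase II, $\mathbb E\,w_i=\mathbb E\,\xi_i\ge1/2$ for every $s$. Evaluating the objective at a welfare-optimal point of $\mathcal X$ gives $\mathbb E\,W(w)\ge\mathrm{OPT}_{\mathcal X}/2-H$. All weights are at most $1+s$, so the welfare is at least $W(w)/(1+s)$. Finally, $\frac\varepsilon2\int_0^{L+1}\frac{ds}{1+s}=\lambda$. ∎

Since $\mathbb E\,\zeta_i\le1$ and $|x|\le k$, the formula for $R_H$ has three consequences:

- **(a)** $R_H$ does not fall when a valuation increases or a searcher is added.
- **(b)** Removing a searcher with $b_i\le H$ lowers $R_H$ by at most $H$.
- **(c)** If $H'\ge H$, then $R_{H'}(v)\ge R_H(v)-(H'-H)$.

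#### 4.4.2 Removing the Bound

We estimate $H$ by the following *sampling step*. Place each searcher in $A$ or $B$ by a fair coin. Draw $U$ uniformly from $[0,1]$, and call the numbers $e^{z+U}$, $z\in\mathbb Z$, *grid points*. Let $c$ be the second-highest $b_i$ in $A$, or $0$ if $|A|<2$. Let $H$ be the least grid point that is at least $c$, or $0$ if $c=0$. A searcher in $B$ is *low* if $b_i\le H$, and *high* otherwise.

Rank the searchers so that $b_{(1)}\ge b_{(2)}\ge\cdots$, breaking ties by index. Extend the list with dummies of value zero.

> **Algorithm 2: Creator-Rational Auction for Matchmaking, CRAM**
>
> Run one of three branches. In the first two, sell nothing and charge nothing if $H=0$.
>
> 1. *With probability $1/11$:* perform the sampling step and run BWA$(H)$ among the low searchers.
> 2. *With probability $4/11$:* choose $r\ge1$ with probability $r2^{-r-1}$, and let $i$ have rank $r$. Perform the sampling step conditioned on the event $E_r$ that $i\in B$ and at most one higher-ranked searcher is in $A$. If $i$ is high:
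>    - Simulate BWA$(H)$ on the low searchers together with $i$, using $\hat v_i=(H/b_i)v_i$. Let $S$ and $p$ be the simulated bundle and payment of $i$.
>    - Charge $i$ the amount $H/2$. Give it $S$ with probability $1/2$, all transactions with probability $(1-p/H)/2$, and nothing otherwise.
> 3. *With probability $6/11$:* choose $h\ge1$ with probability $h^22^{-h}/6$. Sell all transactions at price $b_{(h+1)}$ to a uniformly random one of the top $h$ searchers.

**Lemma 4.** *CRAM is truthful and individually rational, and its expected revenue is monotone in the valuations. Its expected welfare is at least $b_{(1)}/44+\lambda\,\mathrm{OPT}_{\mathcal X}/352$.*

*Proof.* The searcher of rank $r$ can be high only on $E_r$, and $\Pr[E_r]=r2^{-r}$. Hence the expected number of high searchers in the unconditioned sampling step is at most $2$.

Fix an outcome of that step with $H>0$. For $i\in B$ and a valuation $u$ with $u(\mathcal T)\le H$, let $x(u)$ and $p(u)$ be the expected allocation and payment of $i$ when it reports $u$ in BWA$(H)$ against the other low searchers. Define two options:

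- $o(u)$: receive $x(u)$ and pay $p(u)$.
- $o^+(u)$: receive $x(u)$, receive $\mathcal T$ with additional weight $1-p(u)/H$, and pay $H$.

Since $\frac4{11}r2^{-r-1}=\frac2{11}\Pr[E_r]$, the first two branches together have the following expected outcome. Average over the unconditioned sampling step, give each low searcher $o(v_i)$ and each high searcher $o^+(\hat v_i)$, and multiply by $1/11$.

*Truthfulness.* Branch 3 is a threshold auction for each $h$. In the other branches, members of $A$ receive and pay nothing, and a member of $B$ cannot change its set of options. Its utility from $o^+(u)$ minus its utility from $o(u)$ is

$$\big(1-p(u)/H\big)(b_i-H).$$

For a low searcher this is at most zero, so $o(v_i)$ is optimal by the truthfulness of BWA. For a high searcher it is at least zero, and the utility from $o^+(u)$ equals

$$b_i-H+\frac{b_i}H\big(\hat v_i(x(u))-p(u)\big).$$

This is maximized at $u=\hat v_i$. In both cases the truthful utility is nonnegative.

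*Monotonicity.* With the convention $R_0=0$, eleven times the expected revenue equals

$$\mathbb E\big[R_H(\text{low})+H\cdot\#\text{high}\big]+\sum_{h\ge1}h^22^{-h}\,b_{(h+1)}.\tag{10}$$

Raise one valuation pointwise, so that $b_i$ becomes $b_i'\ge b_i$. Let $N(\tau)$ be the number of searchers $i'\ne i$ with $b_{i'}>\tau$. We have $b_{(h+1)}=\int_0^\infty\mathbf 1\{\text{more than }h\text{ values exceed }\tau\}\,d\tau$. So the second term of (10) increases by exactly

$$\int_{b_i}^{b_i'}N(\tau)^2\,2^{-N(\tau)}\,d\tau.\tag{11}$$

We show that the first term loses no more than this.

If $i\in B$, then $H$ is unchanged. If $i$ stays low, there is no loss by (a). If it stays high, nothing changes. If it becomes high, the loss in (b) is covered by its new payment $H$.

If $i\in A$, then $c$ and $H$ rise to some $c'$ and $H'$. A loss requires $0<H<H'$. By (a) and (c), the loss is at most $H'-H+H\cdot\#\text{high}$, where the high searchers are counted before the change.

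Consider the grid points $\tau\in[H,H')$, which are exactly those in $[c,c')$. For each of them, $b_i\le\tau<b_i'$, and exactly one of the $N(\tau)$ other searchers above $\tau$ lies in $A$. In particular, $N(\tau)\ge1$ and $\#\text{high}=N(H)-1$. Also $H'-H=(e-1)\sum_\tau\tau$. So the loss is at most $\sum_\tau2\tau N(\tau)$.

Given $U$, a grid point $\tau\in[b_i,b_i')$ appears in this sum with probability at most $N(\tau)2^{-N(\tau)-1}$. For every measurable $f\ge0$, we have $\mathbb E_U\sum_{\tau\text{ in the grid}}\tau f(\tau)=\int_0^\infty f$. The expected loss is therefore at most (11).

*Welfare.* Restricting an optimal point of $\mathcal X$ to $B$ retains half of its value in expectation. Removing the high searchers costs at most $2b_{(1)}$ in expectation, and $H\le e\,b_{(1)}$. By Lemma 3, the conditional expected welfare of branch 1 is at least

$$\max\Big\{0,\ \lambda\Big(\frac{\mathrm{OPT}_{\mathcal X}}4-4b_{(1)}\Big)\Big\}\ \ge\ \frac\lambda8\Big(\frac{\mathrm{OPT}_{\mathcal X}}4-4b_{(1)}\Big)\ \ge\ \frac{\lambda\,\mathrm{OPT}_{\mathcal X}}{32}-\frac{b_{(1)}}4.$$

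Branch 1 has probability $1/11$. Branch 3 with $h=1$ has probability $1/22$ and welfare $b_{(1)}$. Adding the two contributions gives the bound. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $\mathcal X$ the set of all allocations and $k=n$. The ratio is at most $704(\ln n+1)/\ln(\ln n+2)$. The RST-Game is monotone, so all its Shapley values are nonnegative. ∎

### 4.5 Single-Minded Searchers

The auction of Theorem 3 solves NP-hard allocation problems. With smaller ranges, it runs in polynomial time and matches the $\sqrt n$ ratio of ICA-SM [2] up to a constant. We count arithmetic, elementary functions and uniform sampling on real numbers as unit operations.

**Theorem 4.** *For single-minded searchers with private bundles and values, there is a randomized polynomial-time creator-rational auction with ratio $O(\sqrt n)$.*

*Proof.* Let $d\le\sqrt n$ be a power of two. Consider the vectors $y\ge0$ that are supported on bundles of size at most $d$, put total weight at most $1$ on each searcher and each transaction, and satisfy $|y|\le2n/d$. Let $\mathcal X_d$ consist of the vectors $y/(d+1)$, and put $k_d=4n/d^2\ge4$. Then $|x|\le k_d$ on $\mathcal X_d$.

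To implement $x\in\mathcal X_d$, process the pairs $(i,S)$ in its support in turn. Assign to each pair the leftmost subset of $[0,1)$ of measure $x_{i,S}$ that avoids the subsets of earlier pairs sharing its searcher or a transaction. There is room, because these pairs and the current one lie in at most $d+1$ constraints, each of load at most $1/(d+1)$. Each step adds at most one breakpoint. A uniform point of $[0,1)$ then selects a feasible allocation.

For single-minded reports, $W$ has a maximizer supported on the reported bundles. It is found by a linear program with one variable per searcher and a $0/1$ constraint matrix. So CRAM with range $\mathcal X_d$ runs in polynomial time.

Choose $d$ with probability proportional to $(d/\sqrt n)\ln k_d$, and run CRAM with range $\mathcal X_d$. These weights sum to $O(1)$. The mixture is truthful and has monotone expected revenue. By Lemma 4, its expected welfare is

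$$\Omega\Big(b_{(1)}+\sum_d\frac d{\sqrt n}\,\mathrm{OPT}_{\mathcal X_d}\Big).$$

An optimal allocation has at most $2n/d$ bundles with size in $(d/2,d]$, so their total value is at most $2d\,\mathrm{OPT}_{\mathcal X_d}$. The remaining bundles have size greater than $\sqrt n/2$, so their total value is at most $2\sqrt n\,b_{(1)}$. The expected welfare is therefore $\Omega(\mathrm{OPT}/\sqrt n)$. ∎

Deterministic auctions cannot reach the ratio of Theorem 3 even in this restricted setting.

**Theorem 5.** *Every deterministic creator-rational auction for single-minded searchers has ratio at least $\lfloor\log_4n\rfloor/256$, even if the bundles are public.*

The proof is in the Appendix.

## 5 Conclusion

We studied the welfare cost of keeping the Shapley rebates of the RST-Game nonnegative. With general valuations, a deterministic truthful matchmaker can improve on a single lot by at most a logarithmic factor. A randomized one can achieve ratio $\Theta(\log n/\log\log n)$ in expectation, and no better. With single-minded searchers, randomization gives nonnegative rebates in polynomial time at the same order of approximation as ICA-SM.

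**Future Work.** A factor of $O(\log n)$ separates our deterministic bounds for general valuations. We have not determined the optimal ratio for single-minded searchers, either deterministic or randomized. Theorem 4 bounds the time needed to run the auction, and we leave open the complexity of computing its Shapley values exactly.

## Appendix: Proof of Theorem 5

The instance sets one large bundle against many compatible ones, as in [9], with the equal-revenue values used in [15]. We add private transactions so that the argument applies to the potential.

Let $J=\lfloor\log_4n\rfloor$ and $k=2^J$, and suppose that $\alpha<J/256$. Then $J>256$.

*Large searchers.* Two searchers want the same set $K$ of $k$ transactions. We choose their values so that $\nu(K)\ge V/2$, where $V>0$ is the larger value. If both bid $1$ in the market $K$, at least one of them loses. Its winning threshold $\theta$ is at least $1$, and it is finite because $\alpha$ is finite. Raise its value to $V=2\theta$. It then wins and pays $\theta$. By (3),

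$$P_\nu(K)\ge\frac{V}{2k}.$$

*Small searchers.* For $i=1,\dots,k$, a small searcher wants the $i$th transaction of $K$ together with $k-1$ private transactions. Let $T$ be the resulting market, which has $k^2\le n$ transactions. The value of small searcher $i$ is $VY_i/(16k)$. The $Y_i$ are independent, equal to $2^h$ with probability $2^{-h}$ for $h=1,\dots,J$, and zero otherwise. Their valuations vanish on subsets of $K$, so $P_\nu(K)$ is unchanged.

Since $\sup_r r\Pr[Y_i\ge r]\le2$, a small searcher pays at most $V/(8k)$ in expectation in any fixed market. Its bundle survives in $T[p]$ with probability $q=p^k$. By (3), the small searchers together contribute at most $V/(8k)$ to $\mathbb E\,P_\nu(T)$.

*Payments of the large searchers.* They pay at most $V$ in total, and only if one of them receives $K$. In that case the welfare is at most $V$. So the sum $Y$ of the $Y_i$ over small searchers whose bundles survive must satisfy $Y\le16\alpha k\le kJ/16$.

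Condition on the survival of $K$, which has probability $q$. The small bundles then survive independently, each with probability at least $q$. For $q\ge1/8$, we have $\mathbb E\,Y\ge kJ/8$ and $\operatorname{Var}Y\le2k^2$. Chebyshev's inequality gives

$$\Pr[Y\le kJ/16]\le512/J^2\le1/8.$$

Since $q\,dp/p=dq/k$, the large searchers contribute at most $\frac Vk\big(\frac18+\frac18\big)$ to $\mathbb E\,P_\nu(T)$. Hence

$$\mathbb E\,P_\nu(T)\le\frac{3V}{8k}<P_\nu(K),$$

which contradicts the monotonicity of the potential. ∎
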